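\documentclass[runningheads]{llncs}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximating the Quadratic Optimal Transport Plan between Log-Concave Measures in Time Polynomial in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Transport between Log-Concave Measures}
\institute{}
\maketitle

\begin{abstract}
A log-concave distribution can be sampled in time polynomial in the dimension. We show that the same holds for a near-optimal transport plan between two log-concave distributions $\mu,\nu$ on $\R^d$, for the quadratic cost and any fixed relative accuracy. Suppose that both second moments are at most $M$ and that the Gaussian posteriors of both measures can be sampled. Our algorithm samples, up to total variation $\delta$, from an exact coupling of cost at most $(1+\eps)W_2^2(\mu,\nu)+\delta M$. It uses $C_\eps(d/\delta)^c$ operations and sampler calls, where $c$ is absolute and $C_\eps$ is a very large constant depending only on $\eps$. No smoothness, isotropy or bound on a condition number is required, so uniform measures on convex bodies are covered. The algorithm refines one pair of particles from coarse to fine scales. Its analysis rests on a separation of scales for the Wasserstein distance between log-concave measures.
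\end{abstract}

\section{Introduction}

The problem of moving one distribution of mass onto another at least cost goes back to Monge, and Kantorovich recast it as a linear program over joint distributions; see \cite{villani}. For the quadratic cost and probability measures $\mu,\nu$ on $\R^d$, it reads
\begin{equation}\label{eq:ot}
W_2^2(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\iint|x-y|^2\,d\gamma(x,y),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of probability measures with marginals $\mu$ and $\nu$. When $\mu$ has a density, the optimal plan is induced by the gradient of a convex function, called the Brenier map.

Problem \eqref{eq:ot} is difficult in high dimension. Matrix scaling \cite{cuturi} and multiscale linear programming \cite{schmitzer} act on a discretization, whose size grows exponentially with $d$. Estimates from samples suffer in general from the same obstruction \cite{cnr}, and some related problems are provably hard \cite{altschuler,taskesen}. Liu, Sun and Zha \cite{lsz} pointed out the lack of scalable methods even when both densities are known up to normalization. They proposed an interacting particle system, derived from the gradient flow of an entropy transport functional, which needs only the gradients of the two log-densities. They left its convergence open. A min-max variant is studied in \cite{conger}.

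For a single log-concave measure the situation is much better. Sampling and integration take polynomial time, even for the uniform measure on a convex body \cite{dfk,lv}. Two such measures can be coupled by driving their stochastic localization processes \cite{eldan} with one Brownian motion \cite{alberts}, but this coupling is not optimal in general. Can one come arbitrarily close to the optimal cost in polynomial time?

In this paper we give a positive answer for every fixed relative accuracy, up to an inverse polynomial additive error. We keep the goal of \cite{lsz}, namely samples of a transport plan without a grid, and we use different dynamics. At each stage, each particle is known only through a Gaussian observation. We couple smoothed versions of the two current posteriors, condition on the outcome, and repeat at a finer scale.

Our main contribution is to prove that this procedure loses only a factor $1+\eps$ in total, however many scales there are. We write $W_2^2$ as an integral over smoothing scales. For log-concave measures, we show that conditioning at one scale barely increases the integrand at much finer scales. This reduces \eqref{eq:ot} to a sequence of problems whose condition number depends only on $\eps$, and each is solved by a bounded number of Sinkhorn steps. To our knowledge, no published algorithm achieves such a guarantee for general log-concave measures, or for convex bodies. The known tools that we use are credited where they appear. We do not settle the convergence of the flow in \cite{lsz}.

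The paper is organized as follows. Section~\ref{sec:scales} states the main theorem and the separation of scales. Section~\ref{sec:bridge} constructs the particle dynamics for one stage. Section~\ref{sec:alg} assembles the algorithm and applies it to convex bodies and unnormalized densities. The proofs are in the appendices.

\section{Gaussian Smoothing as a Scale Decomposition of the Optimal Transport Problem}\label{sec:scales}

\subsection{Optimal transport problem with posterior samplers}

We write $G,G',G_1,\dots$ for independent standard Gaussian vectors and $m(\mu)$ for the mean of $\mu$. For a random vector $\xi$, put $\|\xi\|_2^2=\E|\xi|^2$ and $\Var\xi=\E|\xi-\E\xi|^2$. The letter $C$ denotes an absolute constant unless stated otherwise. Define
\[
\mu_t=\mu*\mathcal N(0,tI),\qquad \mu^{z,\tau}(dx)\propto e^{-|x-z|^2/(2\tau)}\mu(dx).
\]
Thus $\mu^{z,\tau}$ is the law of $X\sim\mu$ given $X+\sqrt\tau G=z$. A \textbf{posterior sampler} for $\mu$ receives $(z,\tau)$ and returns a sample of $\mu^{z,\tau}$. This is the restricted Gaussian oracle of \cite{lst}. We count real arithmetic operations and scalar random draws at unit cost.

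\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $c$, and for each $\eps\in(0,1]$ a constant $C_\eps$, with the following property. Let $\mu,\nu$ be log-concave probability measures on $\R^d$, given by posterior samplers and by an upper bound $M>0$ on their second moments. Let $0<\delta<1/2$ and $\mathcal T=C_\eps(d/\delta)^c$. Each of the following tasks can be done with at most $\mathcal T$ operations and sampler calls.
\begin{enumerate}
\item[(a)] Output a pair whose law is within total variation $\delta$ of a plan $\gamma\in\Pi(\mu,\nu)$ satisfying
\begin{equation}\label{eq:main}
\iint|x-y|^2\,d\gamma\le(1+\eps)W_2^2(\mu,\nu)+\delta M.
\end{equation}
\item[(b)] Output a number that, with probability at least $1-\delta$, lies between $W_2^2(\mu,\nu)-\delta M$ and $(1+\eps)W_2^2(\mu,\nu)+\delta M$.
\end{enumerate}
In every call $(z,\tau)$, the numbers $|z|^2/M$, $\tau/M$ and $M/\tau$ are at most $\mathcal T$.
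\end{theorem}

The quality of $\gamma$ is measured by its cost. We make no claim about its distance to the optimal plan.

\subsection{Smoothed problem and its scale density}

Let $\mathcal C_R$ be the set of $1/R$-strongly log-concave probability measures, that is, products of $e^{-|x|^2/(2R)}$ with a log-concave measure. If $\mu$ is log-concave, then $\mu^{z,\tau}\in\mathcal C_\tau$. We write the density of $\mu_t$ as $e^{-V^\mu_t}$, and use the following standard facts.

\begin{enumerate}
\item[(F1)] If $\lambda\in\mathcal C_R$, then $\operatorname{Cov}\lambda\preceq RI$ and
\[
W_2^2(\rho,\lambda)\le2R\,\KL(\rho\|\lambda)\le R^2\int\Big|\nabla\log\frac{d\rho}{d\lambda}\Big|^2d\rho .
\]
These are the Brascamp--Lieb, Talagrand and logarithmic Sobolev inequalities \cite{bgl,villani}. If $\lambda=e^{-U}dx$ with $\nabla^2U\preceq bI$, then $\operatorname{Cov}\lambda\succeq I/b$ by the Cram\'er--Rao inequality.
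\item[(F2)] Differentiation gives $\nabla V^\mu_t(z)=(z-m(\mu^{z,t}))/t$ and $\nabla^2V^\mu_t(z)=I/t-\operatorname{Cov}(\mu^{z,t})/t^2$. Hence $I/(R+t)\preceq\nabla^2V^\mu_t\preceq I/t$ when $\mu\in\mathcal C_R$.
\item[(F3)] Suppose that the potentials of two densities have Hessians between $aI$ and $bI$, with $a>0$. By Caffarelli's theorem \cite{caffarelli}, the Brenier map between them is bi-Lipschitz. Its Jacobian is symmetric, with eigenvalues in $[\sqrt{a/b},\sqrt{b/a}]$.
\end{enumerate}

Let $\overline W(\mu,\nu)$ be the Wasserstein distance between the centered measures, so that $W_2^2=|m(\mu)-m(\nu)|^2+\overline W^2$. For $\mu,\nu\in\mathcal C_R$, let $A_t$ be the Jacobian of the Brenier map from $\mu_t$ to $\nu_t$. Set
\[
F(t)=\overline W^2(\mu_t,\nu_t),\qquad e(t)=\int\tr\big(A_t+A_t^{-1}-2I\big)\,d\mu_t .
\]
We call $e$ the \textbf{scale density} of the pair. The name is justified by a known dissipation formula; see \cite{bgg}.

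\begin{lemma}\label{lem:diss}
The function $F$ is continuous on $[0,\infty)$, and $F(0)-F(t)=\int_0^te(s)\,ds$. In particular, $F$ is nonincreasing.
\end{lemma}

\subsection{Conditioned problem and some of its properties}

Let $\mu,\nu\in\mathcal C_R$ and let $(Z,Z')$ be a coupling of $\mu_\tau$ and $\nu_\tau$. The \textbf{conditioned problem} is the transport problem between the random measures
\[
\mu^+=\mu^{Z,\tau},\qquad\nu^+=\nu^{Z',\tau}.
\]
We write $F^+$ and $e^+$ for its functions $F$ and $e$. For $0<s<\tau$, put $s'=s\tau/(\tau-s)$.

The first estimate concerns scales far below $\tau$. It holds for every coupling $(Z,Z')$.

\begin{theorem}[Fine scales]\label{thm:fine}
Let $Q=\Var(Z'-Z)$. For $0<s\le\tau/2$,
\[
\E\,e^+(s')\le\Big(1+\Big(\frac s\tau\Big)^{1/4}\Big)e(s)+48\Big(\frac s\tau\Big)^{1/4}\frac{F(s)+Q}{s}.
\]
\end{theorem}

The second estimate concerns the remaining scales. It says that a good coupling moves their cost into the means of the posteriors, up to an error governed by the cost near scale $\tau$.

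\begin{theorem}[Coarse scales]\label{thm:coarse}
Let $0<r\le\tau/2$. Let $(X,Y)$ be a coupling of $\mu_r$ and $\nu_r$, let $Q=\Var(Y-X)$, and take
\[
Z=X+\sqrt{\tau-r}\,G,\qquad Z'=Y+\sqrt{\tau-r}\,G .
\]
For $0<\theta<1$, put $\mathcal E^2=\theta^2Q+(Q-F(2\tau))/\theta$. Then
\[
\E\,F^+(r')\le C\mathcal E^2,\qquad
\Var\big(m(\nu^+)-m(\mu^+)\big)^{1/2}\le\Big(1+\frac{4r}\tau\Big)\sqrt Q+C\mathcal E .
\]
\end{theorem}

Neither estimate involves $d$ or $R$. The proofs are in Appendix~\ref{app:A}.

\section{Schr\"odinger Bridge Approach for Solving the Smoothed Problem}\label{sec:bridge}

\subsection{Sinkhorn potentials}

In this section $\mu,\nu\in\mathcal C_{\kappa-2}$ are centered, with $\kappa>2$. We need an exact coupling of $\mu_2$ and $\nu_2$ whose cost is at most slightly above $W_2^2(\mu_1,\nu_1)$. An ordinary entropic plan has an additive bias of order $d$, which is too large. Following an idea of Mikami \cite{mikami}, we include the noise in the target and consider the Schr\"odinger bridge from $\mu_1$ to $\nu_2$.

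Let $\mathcal LU(x)=\log\int e^{x\cdot y-U(y)}dy$. The Sinkhorn iteration is
\begin{equation}\label{eq:sink}
v_0(y)=\tfrac12|y|^2,\qquad u_j=V^\mu_1+\mathcal Lv_j,\qquad v_{j+1}=V^\nu_2+\mathcal Lu_j .
\end{equation}
The Hessian of $\mathcal LU$ is a covariance matrix. So, as in \cite{cp}, induction with (F1) and (F2) gives
\begin{equation}\label{eq:hess}
\kappa^{-1}I\preceq\nabla^2u_j,\ \nabla^2v_j\preceq(1+\kappa)I .
\end{equation}
The density $\pi_j=e^{x\cdot y-u_j(x)-v_j(y)}$ has first marginal $\mu_1$. We stop at $j=k\ge1$ and denote the second marginal of $\pi_k$ by $\rho=e^{\mathcal Lu_k-v_k}$.

\subsection{Particle formulation of the bridge}

Let $g(y)=\frac12|y|^2-v_k(y)$ and $b_s(y)=\nabla\log\E\,e^{g(y+\sqrt{1-s}\,G)}$. First evolve a particle by
\begin{equation}\label{eq:bridge}
dY_s=b_s(Y_s)\,ds+dB_s\quad(0\le s\le1),\qquad Y_0\sim\mu_1 .
\end{equation}
Its endpoint has law $\rho$, which is close to $\nu_2$. To make this marginal exact, continue with
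\begin{equation}\label{eq:lang}
dP_s=\nabla\log\rho(P_s)\,ds+\sqrt2\,dB'_s\quad(s\ge0),\qquad P_0=Y_1,
\end{equation}
where $B'$ is an independent Brownian motion. Then solve, along the reversed path,
\begin{equation}\label{eq:ode}
\dot D_s=-\nabla\log\rho(P_{-s})-\nabla V^\nu_2(P_{-s}+D_s)\quad(s\le0).
\end{equation}
Here $D$ is the limit, as $T\to\infty$, of the solutions with $D_{-T}=0$. Finally set
\begin{equation}\label{eq:pair}
\widetilde X=Y_1-\int_0^1b_s(Y_s)\,ds,\qquad\widetilde Y=Y_1+D_0 .
\end{equation}

\begin{theorem}\label{thm:bridge}
The pair $(\widetilde X,\widetilde Y)$ is a coupling of $\mu_2$ and $\nu_2$, and
\[
\|\widetilde Y-\widetilde X\|_2\le\Big(1+3\sqrt{\kappa^3/k}\Big)W_2(\mu_1,\nu_1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:bridge}.

\section{Algorithmic Development}\label{sec:alg}

\subsection{Multiscale Scheme with Random Scales}

By scaling we may assume $M=1$. Fix a small absolute constant $c_0\le1/4$ and a large absolute constant $C_0$. The following parameters depend only on $\eps$:
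\[
\theta=c_0\eps,\quad N=\lceil\theta^{-3}\rceil,\quad L=6\theta^{-8},\quad K=L^{N+1},\quad\kappa=K^2,\quad k=\lceil81\kappa^3\theta^{-6}\rceil .
\]
The remaining parameters are
\[
R_0=C_0\delta^{-8},\qquad n=\lceil\log_K(8dR_0/\delta)\rceil,\qquad\iota=\theta^2\delta/(C_0dR_0).
\]
Algorithm~\ref{alg} describes the scheme with exact dynamics. The random index $i$ makes it unlikely that much of the cost lies near the scale $\tau$ at which we condition.

\begin{algorithm}[ht]
\caption{Multiscale Particle Algorithm}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Posterior samplers for $\mu$ and $\nu$, accuracies $\eps$ and $\delta$
\STATE {\bfseries Initialize:} Draw $Z\sim\mu_{R_0}$ and $Z'\sim\nu_{R_0}$ independently. Set $(\mu,\nu,R)\leftarrow(\mu^{Z,R_0},\nu^{Z',R_0},R_0)$
\FOR{stage $=1,\dots,n$}
\STATE Draw $i$ uniformly from $\{1,\dots,N\}$. Set $\tau=RK^{-1}L^{-i}$, $r=\theta^8\tau$ and $t=r/(2+\iota)$
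\STATE Center $\mu$ and $\nu$, dilate them by $t^{-1/2}$, and draw $(\widetilde X,\widetilde Y)$ for these measures by \eqref{eq:sink}--\eqref{eq:pair}
\STATE $X\leftarrow m(\mu)+\sqrt t\,(\widetilde X+\sqrt\iota\,G_1)$,\quad $Y\leftarrow m(\nu)+\sqrt t\,(\widetilde Y+\sqrt\iota\,G_2)$
\STATE $Z\leftarrow X+\sqrt{\tau-r}\,G$,\quad $Z'\leftarrow Y+\sqrt{\tau-r}\,G$
\STATE $(\mu,\nu,R)\leftarrow(\mu^{Z,\tau},\nu^{Z',\tau},\tau)$
\ENDFOR
\STATE {\bfseries Output:} Independent samples of the current $\mu$ and $\nu$
\end{algorithmic}
\end{algorithm}

The current measures always lie in $\mathcal C_R$. Since $t\ge r/3\ge2R/K^2$, their dilations lie in $\mathcal C_{\kappa-2}$, as Section~\ref{sec:bridge} requires. Moreover, a Gaussian posterior of a Gaussian posterior is again a Gaussian posterior: the precisions add and the centers are averaged. Every stage therefore calls the two original samplers directly, and the running times of the stages add.

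We measure progress with a weighted Wasserstein distance. Let $q=1/\log_2K\le1/8$, and define
\[
w(u)=1+\eps-\tfrac\eps2\min(1,u)^q\in[1+\tfrac\eps2,\,1+\eps].
\]
Let $\mathsf S$ be the measure on $(0,\infty]$ with density $e$ and with mass $F(\infty)$ at infinity, so that $F(s)=\mathsf S([s,\infty])$. Put
\[
\Phi(\mu,\nu,R)=|m(\mu)-m(\nu)|^2+\int w(s/R)\,\mathsf S(ds).
\]
By Lemma~\ref{lem:diss}, $W_2^2\le\Phi\le(1+\eps)W_2^2$.

\begin{theorem}\label{thm:stage}
For $\mu,\nu\in\mathcal C_R$, one stage of Algorithm~\ref{alg} satisfies
\[
\E\,\Phi(\mu^+,\nu^+,\tau)\le\Phi(\mu,\nu,R)+C\theta^{-2}d\iota R .
\]
\end{theorem}

The factor $1+\eps$ is thus paid only once. The proof is in Appendix~\ref{app:stage}.

\subsection{Numerical Approximation via Multilevel Monte Carlo}

The gradients of the potentials in \eqref{eq:sink} are nested means of strongly log-concave measures. The nesting depth depends only on $\eps$. We use multilevel estimators \cite{giles,rg}, which have been applied to nested expectations in \cite{sw}, to keep this depth out of the exponent of the running time.

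\begin{theorem}\label{thm:impl}
For $\mu,\nu\in\mathcal C_R$ and $0<\eta<1$, one stage of Algorithm~\ref{alg} can be simulated within total variation $\eta$. The expected number of operations, and of samples from $\mu$, $\nu$ and their Gaussian posteriors, is at most $C_\eps(d/(\iota\eta))^c$, with $c$ absolute.
\end{theorem}

This is proved in Appendix~\ref{app:impl}. Theorem~\ref{thm:main} is deduced in Appendix~\ref{app:main}.

\subsection{Application to Convex Bodies and Unnormalized Densities}

\begin{corollary}
The tasks (a) and (b) of Theorem~\ref{thm:main} can be done without posterior samplers in the following settings. The degrees of the polynomials are absolute.
\begin{enumerate}
\item[(i)] The measures are uniform on convex bodies given by membership oracles. Each body contains a known unit ball and lies in the ball of radius $\sqrt M$ about the origin. The running time is $C_\eps\operatorname{poly}(d,M,1/\delta)$.
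\item[(ii)] The measures have second moments at most $M$ and densities proportional to $e^{-U_1}$ and $e^{-U_2}$. The $U_j$ are convex, and their gradients are $\beta$-Lipschitz and given by oracles. The running time is $C_\eps\operatorname{poly}(d,\beta M,1/\delta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), a posterior is a Gaussian restricted to a convex body. It can be sampled within total variation $\eta$ in time polynomial in $d,M,|z|,1/\tau$ and $1/\eta$ \cite{lv}.

In case (ii), scale so that $M=1$. Then $|\nabla U_j(0)|\le\beta$, because $\nabla U_j$ has mean zero. A posterior is strongly log-concave with condition number at most $1+\beta\tau$. Gradient descent followed by Langevin Monte Carlo samples it in time polynomial in $d,\beta,|z|,\tau,1/\tau$ and $1/\eta$ \cite{dalalyan}.

Apply Theorem~\ref{thm:main} with $\delta/2$, and answer each of its calls with $\eta=\delta/(2\mathcal T)$. \qed
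\end{proof}

Case (ii) is the access model of \cite{lsz}, restricted to log-concave densities.

\begin{remark}
The additive error cannot be removed in case (i). Compare $[-2,2]^d$ with the same cube after one unknown corner $\{x:\sigma\cdot x>2d-1\}$, $\sigma\in\{\pm1\}^d$, has been cut off. The $2^d$ corners are disjoint, so deciding whether the distance is zero takes $\Omega(2^d)$ membership queries.
\end{remark}

\section{Conclusion}

We have shown that the quadratic transport problem between log-concave measures separates across Gaussian scales. Given posterior samplers, this yields a particle algorithm that comes within any fixed factor $1+\eps$ of the optimal cost, up to an inverse polynomial additive error, in polynomial time.

The result is theoretical. The number $k$ of nested Sinkhorn steps is already exponential in a power of $1/\eps$, so $C_\eps$ is far too large for experiments. We do not know whether the dependence on $1/\eps$ can be made polynomial for general log-concave measures.

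\appendix

\section{Appendix A}\label{app:A}

This appendix proves the separation of scales and its consequence for one stage. All statements in Theorems~\ref{thm:fine} and~\ref{thm:coarse} are unchanged when $\mu$ and $\nu$ are translated separately. In their proofs we therefore take both measures centered.

\subsection{Smoothing and conditioning}

\begin{proof}[of Lemma~\ref{lem:diss}]
Continuity follows from $W_2^2(\mu_s,\mu_t)\le d|t-s|$. For $t>0$, the curve $\mu_t$ solves the continuity equation with the Lipschitz velocity $\frac12\nabla V^\mu_t$, and similarly for $\nu_t$. Hence $F$ is locally absolutely continuous on $(0,\infty)$. By \cite[Theorem 23.9]{villani}, for almost every $t$,
\[
F'(t)=\E\big[(X-Y)\cdot(\nabla V^\mu_t(X)-\nabla V^\nu_t(Y))\big],
\]
where $(X,Y)$ is the optimal coupling of $\mu_t$ and $\nu_t$. The Brenier map is bi-Lipschitz by (F2) and (F3). Integrating by parts in $x$ and in $y$ gives $F'(t)=\E\tr(I-A_t)+\E\tr(I-A_t^{-1})=-e(t)$. \qed
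\end{proof}

Smoothing and conditioning commute up to a dilation. Let $X\sim\mu$ and let $B$ be an independent Brownian motion. Given $X$ and $X+B_\tau=z$, the point $X+B_s$ is Gaussian with mean $(1-s/\tau)X+(s/\tau)z$ and covariance $(1-s/\tau)^2s'I$. Therefore
\begin{equation}\label{eq:commute}
(\mu_s)^{z,\tau-s}\ \text{ is the image of }\ (\mu^{z,\tau})_{s'}\ \text{ under }\ x\mapsto\Big(1-\frac s\tau\Big)x+\frac s\tau z .
\end{equation}

\subsection{Fine scales}

Write $\chi(a)=a+a^{-1}-2$. For positive definite matrices $A,A_*$, put
\[
\mathcal D(A,A_*)=\tr(AA_*^{-1}-I)-\log\det(AA_*^{-1}).
\]

\begin{lemma}\label{lem:matrix}
If $\ell^{-1}I\preceq A_*\preceq\ell I$ and $0<\omega\le1$, then
\[
\tr\chi(A_*)\le(1+\omega)\tr\chi(A)+\frac{16\ell}\omega\,\mathcal D(A,A_*).
\]
\end{lemma}

\begin{proof}
Work in an eigenbasis of $A_*$. Since $(A^{-1})_{ii}\ge1/A_{ii}$ and $\det A\le\prod_iA_{ii}$, replacing $A$ by its diagonal does not increase the right side. So it suffices to treat numbers $a,a_*$.

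Put $x=a/a_*$, $b=(1+\omega)(a_*-a_*^{-1})$ and $\lambda=16\ell/\omega$. Then $|b|\le\lambda/2$, and
\[
b^2\le4\chi(a_*)\big(\chi(a_*)+4\big)\le16\ell\,\chi(a_*).
\]
Convexity of $\chi$ gives $(1+\omega)\chi(a)\ge(1+\omega)\chi(a_*)+b(x-1)$. Minimizing over $x>0$ gives
\[
b(x-1)+\lambda(x-1-\log x)\ge\lambda\log(1+b/\lambda)-b\ge-b^2/\lambda\ge-\omega\chi(a_*).
\]
Adding the two inequalities proves the lemma. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:fine}]
Put $\sigma=\tau-s$, $\alpha=(\mu_s)^{Z,\sigma}$ and $\beta=(\nu_s)^{Z',\sigma}$. Let $T$ be the Brenier map from $\mu_s$ to $\nu_s$, and $T_*$ the Brenier map from $\alpha$ to $\beta$. Denote their Jacobians by $A$ and $A_*$.

By (F2), the potentials of $\alpha$ and $\beta$ have Hessians between $\sigma^{-1}I$ and $(\sigma^{-1}+s^{-1})I$. So (F3) gives $\ell^{-1}I\preceq A_*\preceq\ell I$ with $\ell=\sqrt{\tau/s}$. By \eqref{eq:commute}, $e^+(s')=\int\tr\chi(A_*)\,d\alpha$. Since $\E\alpha=\mu_s$, we also have $\E\int\tr\chi(A)\,d\alpha=e(s)$.

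\emph{Step 1: entropy controls the difference of the Jacobians.} This is the usual transport computation; see \cite{cordero}. Write $\beta=e^{-U}dy$, with $U$ convex. Changing variables under both maps,
\[
\KL(T_\#\alpha\|\beta)=\int\big[U(T)-U(T_*)-\log\det(AA_*^{-1})\big]d\alpha .
\]
Convexity and an integration by parts against $\beta$ give
\[
\int\big[U(T)-U(T_*)\big]d\alpha\ge\int\nabla U(y)\cdot\big(T(T_*^{-1}y)-y\big)\,d\beta(y)=\int\tr(AA_*^{-1}-I)\,d\alpha .
\]
Hence $\int\mathcal D(A,A_*)\,d\alpha\le\KL(T_\#\alpha\|\beta)$.

\emph{Step 2: the mean entropy is of order $1/\tau$.} Given $(Z,Z')$, draw $X\sim\alpha$. Put $Y=T(X)$, $\xi=Y-X$ and $\zeta=Z'-Z$. Then $X\sim\mu_s$, and $Z-X\sim\mathcal N(0,\sigma I)$ is independent of $X$. Since $T$ is a bijection, Bayes' formula gives
\[
\E\,\KL(T_\#\alpha\|\beta)=\frac{\E|Z'-Y|^2-\E|Z-X|^2}{2\sigma}+\E\big[V^\mu_\tau(Z)-V^\nu_\tau(Z')\big].
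\]
Expand $Z'-Y=(Z-X)+\zeta-\xi$. We have $\E[\xi\cdot(Z-X)]=0$. By (F2) and convexity of $V^\mu_\tau$,
\[
\sigma^{-1}\E[\zeta\cdot(Z-X)]=\E[\zeta\cdot\nabla V^\mu_\tau(Z)]\le\E\big[V^\mu_\tau(Z')-V^\mu_\tau(Z)\big].
\]
Therefore
\[
\E\,\KL(T_\#\alpha\|\beta)\le\frac{\E|\zeta-\xi|^2}{2\sigma}+\KL(\nu_\tau\|\mu_\tau).
\]
Joint convexity of relative entropy, applied to the Gaussians $\mathcal N(Y,\sigma I)$ and $\mathcal N(X,\sigma I)$, bounds the last term by $F(s)/(2\sigma)$. Since $2\sigma\ge\tau$, the right side is at most $3(F(s)+Q)/\tau$.

Now apply Lemma~\ref{lem:matrix} with $\omega=(s/\tau)^{1/4}$, integrate against $\alpha$, and take expectations. The result follows from $\ell/(\omega\tau)=(s/\tau)^{1/4}/s$. \qed
\end{proof}

\subsection{Coarse scales}

\begin{proof}[of Theorem~\ref{thm:coarse}]
Put $\sigma=\tau-r$, $\xi=Y-X$, $O=(Z+Z')/2$ and $\Delta=Q-F(2\tau)\ge0$. Let $\alpha=(\mu_r)^{Z,\sigma}$ and $\beta=(\nu_r)^{Z',\sigma}$. We compare these posteriors with the conditional laws of $X$ and $Y$ given the single observation $O$.

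\emph{Step 1: $\xi$ is close to a slowly varying function of $O$.} Let $\nabla\varphi$ be the Brenier map from $\mu_{r+2\sigma}$ to $\nu_{r+2\sigma}$. Each $o\in\R^d$ is the midpoint of a unique pair $(\hat x,\hat y)$ with $\hat y=\nabla\varphi(\hat x)$. Set $v(o)=\hat y-\hat x$. The Jacobian of $v$ is $2(\nabla^2\varphi-I)(\nabla^2\varphi+I)^{-1}$, which is symmetric and has norm at most $2$.

For any $(x,y)$ with midpoint $o$, the tangent inequalities for $\varphi$ at $\hat x$ and for $\varphi^*$ at $\hat y$ give, as in \cite{carlier},
\[
\varphi(x)+\varphi^*(y)-x\cdot y\ge(x-\hat x)\cdot(\hat y-y)=\tfrac14|y-x-v(o)|^2 .
\]
Apply this to $(Z+\sqrt\sigma G',Z'+\sqrt\sigma G')$. The left side has mean $\frac12(Q-F(r+2\sigma))\le\Delta/2$. So $\E|\xi-v(O+\sqrt\sigma G')|^2\le2\Delta$.

Let $\bar v(o)=\E\,v(o+\sqrt\sigma G')$. Bessel's inequality in $G'$, for the polynomials of degrees $0$ and $1$, yields
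\begin{equation}\label{eq:bessel}
\E|\xi-\bar v(O)|^2+\sigma\,\E\|\nabla\bar v(O)\|_{\mathrm{HS}}^2\le2\Delta .
\end{equation}

\emph{Step 2: observing $O$ is nearly the same as observing $Z$.} Put $\widehat Z=O-\frac{1-\theta}2\bar v(O)$. The map $O\mapsto\widehat Z$ has a symmetric Jacobian $J\succeq\theta I$, so it is a diffeomorphism. Since $Z=O-\xi/2$, inequality \eqref{eq:bessel} gives
\[
\E|\widehat Z-Z|^2=\tfrac14\,\E\big|\theta\xi+(1-\theta)(\xi-\bar v(O))\big|^2\le\mathcal E^2 .
\]
Given $(X,Y)$, the vector $\widehat Z$ is a diffeomorphic image of $Z\sim\mathcal N(X,\sigma I)$. A change of variables and Gaussian integration by parts give
\[
\KL\big(\Law(X,Y,\widehat Z)\,\big\|\Law(X,Y,Z)\big)=\E\Big[\frac{|\widehat Z-Z|^2}{2\sigma}+\mathcal D(J,I)\Big]\le\frac{\mathcal E^2}\sigma .
\]
The last step uses $x-1-\log x\le(x-1)^2/\theta$ for $x\ge\theta$, together with \eqref{eq:bessel}.

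Conditioning on $\widehat Z$ is the same as conditioning on $O$. By data processing and the chain rule, $\E\,\KL(\Law(X|O)\|(\mu_r)^{\widehat Z,\sigma})\le\mathcal E^2/\sigma$. These posteriors lie in $\mathcal C_\sigma$, so (F1) gives
\[
\E\,W_2^2\big(\Law(X|O),(\mu_r)^{\widehat Z,\sigma}\big)\le2\mathcal E^2,\qquad W_2\big((\mu_r)^{\widehat Z,\sigma},\alpha\big)\le|\widehat Z-Z| .
\]
The same argument applies to $Y$, with $O+\frac{1-\theta}2\bar v(O)$ in place of $\widehat Z$. Hence
\begin{equation}\label{eq:close}
\E\,W_2^2(\Law(X|O),\alpha)+\E\,W_2^2(\Law(Y|O),\beta)\le C\mathcal E^2 .
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:bessel},
\[
\E\,\overline W^2\big(\Law(X|O),\Law(Y|O)\big)\le\E\Var(\xi|O)\le2\Delta .
\]
The triangle inequality for $\overline W$ and \eqref{eq:close} give $\E\,\overline W^2(\alpha,\beta)\le C\mathcal E^2$. By \eqref{eq:commute}, $F^+(r')\le4\overline W^2(\alpha,\beta)$. This proves the first claim.

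Inequality \eqref{eq:close} also gives $\|m(\beta)-m(\alpha)\|_2\le\|\E[\xi|O]\|_2+C\mathcal E\le\sqrt Q+C\mathcal E$. By \eqref{eq:commute},
\[
m(\beta)-m(\alpha)=\Big(1-\frac r\tau\Big)\big(m(\nu^+)-m(\mu^+)\big)+\frac r\tau\,\xi .
\]
The second claim follows, because $(1+x)/(1-x)\le1+4x$ for $0\le x\le1/2$. \qed
\end{proof}

\subsection{One stage of the algorithm}\label{app:stage}

\begin{proof}[of Theorem~\ref{thm:stage}]
First fix the index $i$. Put $\mathcal I_i=[r/3,2\tau)=[2\tau/L,2\tau)$ and $a=\mathsf S(\mathcal I_i)+d\iota R$.

By Theorem~\ref{thm:bridge} and the choice of $k$, the pair $(X,Y)$ couples $\mu_r$ and $\nu_r$, and
\[
Q=\Var(Y-X)\le(1+\theta^3)F(t)+2d\iota t .
\]
Since $F(2\tau)\le F(r)\le F(t)\le F(2\tau)+\mathsf S(\mathcal I_i)$, we obtain
\[
Q\le(1+\theta^3)F(r)+2a,\qquad Q-F(2\tau)\le\theta^3F(r)+2a .
\]
So $\mathcal E^2\le C\theta^2F(r)+Ca/\theta$ in Theorem~\ref{thm:coarse}.

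Let $\mathsf S^+$ be the scale measure of $(\mu^+,\nu^+)$. We have $\E\,m(\mu^+)=m(\mu)$ and $\E\,m(\nu^+)=m(\nu)$. Theorem~\ref{thm:coarse} and the inequality $2\mathcal E\sqrt Q\le\theta Q+\mathcal E^2/\theta$ therefore give
\begin{multline}\label{eq:top}
\E\Big[|m(\mu^+)-m(\nu^+)|^2+\int_{[r',\infty]}w(s/\tau)\,\mathsf S^+(ds)\Big]\\
\le|m(\mu)-m(\nu)|^2+(1+C\theta)F(r)+C\theta^{-2}a .
\end{multline}

For the scales below $r'$, integrate Theorem~\ref{thm:fine} over $0<s<r$. Here $ds'=(1-s/\tau)^{-2}ds$ and $w(s'/\tau)\le w(s/\tau)\le2$. By Fubini's theorem,
\[
\int_0^r\Big(\frac s\tau\Big)^{1/4}\frac{F(s)+Q}s\,ds=4\int_0^r\Big(\frac s\tau\Big)^{1/4}\mathsf S(ds)+4\theta^2\big(F(r)+Q\big).
\]
Also $(s/\tau)^{1/4}\le\theta(s/\tau)^q$ for $s\le r$, because $r=\theta^8\tau$ and $q\le1/8$. Hence
\begin{equation}\label{eq:bottom}
\E\int_0^{r'}w(s/\tau)\,\mathsf S^+(ds)\le\int_0^r\Big[w(s/\tau)+C\theta\Big(\frac s\tau\Big)^q\Big]\mathsf S(ds)+C\theta F(r)+Ca .
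\end{equation}

Now compare with the old weights. For $s\ge r$ we have $w(s/R)\ge1+\eps/2$. For $s<r$, since $(\tau/R)^q\le K^{-q}=1/2$, we have $w(s/R)\ge w(s/\tau)+\frac\eps4(s/\tau)^q$. If $c_0$ is small, adding \eqref{eq:top} and \eqref{eq:bottom} gives
\begin{align*}
\E\big[\Phi(\mu^+,\nu^+,\tau)\,\big|\,i\big]-\Phi(\mu,\nu,R)
&\le-\frac\eps8\int\min(1,s/\tau)^q\,\mathsf S(ds)+C\theta^{-2}a\\
&\le-\frac\eps{16}F(R/K^2)+C\theta^{-2}\big(\mathsf S(\mathcal I_i)+d\iota R\big).
\end{align*}
The second line uses $s/\tau\ge1/K$ for $s\ge R/K^2$.

The intervals $\mathcal I_1,\dots,\mathcal I_N$ are disjoint and lie above $R/K^2$. So the mean of $\mathsf S(\mathcal I_i)$ over $i$ is at most $\theta^3F(R/K^2)$. For small $c_0$, the negative term absorbs its contribution. \qed
\end{proof}

\section{Appendix B}

This appendix analyzes the particle dynamics, bounds the cost of simulating them, and completes the proof of the main theorem.

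\subsection{Cost and marginals of the bridge}\label{app:bridge}

\begin{proof}[of Theorem~\ref{thm:bridge}]
Write $F=W_2^2(\mu_1,\nu_1)$. Let $(X,X+\xi)$ be the optimal coupling of $\mu_1$ and $\nu_1$, and put $Y'=X+\xi+G\sim\nu_2$. Since $\pi_0=\Law(X,X+G)$, the plan $\gamma=\Law(X,Y')$ satisfies $\KL(\gamma\|\pi_0)=F/2$. All potentials grow at most quadratically by \eqref{eq:hess}, so the integrals below are finite.

\emph{Step 1: $\rho$ is close to $\nu_2$.} We use the standard $1/k$ argument for the Sinkhorn iteration; see \cite{leger}. The density $\pi'_j=e^{x\cdot y-u_j(x)-v_{j+1}(y)}$ has second marginal $\nu_2$. Put
\[
\Delta_j=\KL(\pi_j\|\pi'_{j-1})=\int(u_{j-1}-u_j)\,d\mu_1 .
\]
Similarly, $\int(v_j-v_{j+1})\,d\nu_2=\KL(\pi'_j\|\pi_j)\ge0$. Telescoping gives
\[
\sum_{j=1}^k\Delta_j\le\KL(\gamma\|\pi_0)-\KL(\gamma\|\pi_k)\le F/2 .
\]
Let $\rho_j$ be the second marginal of $\pi_j$. Passing to second marginals and then to first marginals gives
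\[
\Delta_j\ge\KL(\rho_j\|\nu_2)=\KL(\pi_j\|\pi'_j)\ge\Delta_{j+1}.
\]
Hence $\KL(\rho\|\nu_2)\le\Delta_k\le F/(2k)$. By (F1), $W_2^2(\rho,\nu_2)\le\kappa F/k$.

Next, $\nabla\log(d\rho/d\nu_2)=\nabla\mathcal Lu_k-\nabla\mathcal Lu_{k-1}$ is the difference of the conditional means of $x$ given $y$ under $\pi_k$ and $\pi'_{k-1}$. Both conditional laws lie in $\mathcal C_\kappa$. So (F1) and the chain rule give
\begin{equation}\label{eq:fisher}
\int\Big|\nabla\log\frac{d\rho}{d\nu_2}\Big|^2d\rho\le2\kappa\Delta_k\le\kappa F/k .
\end{equation}

\emph{Step 2: the entropy of $\pi_k$.} Given $Y'$, and independently of $X$, draw $Y$ so that $(Y',Y)$ is an optimal coupling of $\nu_2$ and $\rho$. Put $\zeta=Y-Y'$. The function $\log(d\pi_k/d\pi_0)$ is a sum of a function of $x$ and a function of $y$. Hence $\pi_k$ minimizes $\KL(\cdot\|\pi_0)$ on $\Pi(\mu_1,\rho)$, and we may compare it with $\Law(X,Y)$.

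Let $\mathsf h$ denote differential entropy. The data processing inequality $I(X;Y)\le I(X;Y')$ gives $\mathsf h(Y|X)\ge\mathsf h(G)+\mathsf h(\rho)-\mathsf h(\nu_2)$. Therefore
\[
\KL(\pi_k\|\pi_0)\le\tfrac12\E|G+\xi+\zeta|^2-\tfrac d2+\mathsf h(\nu_2)-\mathsf h(\rho).
\]
We have $\E[G\cdot\xi]=0$. By (F2) and convexity,
\[
\E[G\cdot\zeta]=\E[\nabla V^\nu_2(Y')\cdot\zeta]\le\E\,V^\nu_2(Y)-\mathsf h(\nu_2).
\]
Together with Step 1, this gives
\begin{equation}\label{eq:energy}
2\KL(\pi_k\|\pi_0)\le\E|\xi+\zeta|^2+2\KL(\rho\|\nu_2)\le F\big(1+2\sqrt{\kappa/k}\big)^2 .
\end{equation}

\emph{Step 3: the bridge.} For $0\le s<1$, put $U_s(x)=v_k(\sqrt{1-s}\,x)+\frac s2|x|^2$. This function also satisfies \eqref{eq:hess}, and
\begin{equation}\label{eq:drift}
b_s(y)=\frac1{\sqrt{1-s}}\nabla\mathcal LU_s\Big(\frac y{\sqrt{1-s}}\Big)-\frac y{1-s}.
\end{equation}
By the two covariance bounds in (F1), the eigenvalues of $\nabla b_s$ lie between the values of $(1-a)/(a(1-s)+s)$ at $a=1+\kappa$ and at $a=1/\kappa$. So $b_s$ is $\kappa$-Lipschitz.

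Given $Y_0$, equation \eqref{eq:bridge} is the F\"ollmer process for the law $\pi_k(dy|Y_0)$. Hence $\Law(Y_0,Y_1)=\pi_k$ and $\E\int_0^1|b_s(Y_s)|^2ds=2\KL(\pi_k\|\pi_0)$; see \cite{lehec}. We have $\widetilde X=Y_0+B_1\sim\mu_2$, and \eqref{eq:energy} gives
\[
\|Y_1-\widetilde X\|_2\le\sqrt F\big(1+2\sqrt{\kappa/k}\big).
\]

\emph{Step 4: the correction.} The process \eqref{eq:lang} is stationary and reversible. So $s\mapsto P_{-s}$ is a Langevin diffusion for $\rho$, driven by some Brownian motion. By \eqref{eq:ode}, $P_{-s}+D_s$ is the Langevin diffusion for $\nu_2$ driven by the same Brownian motion. This diffusion contracts at rate $1/\kappa$. Hence the limit defining $D$ exists in $L^2$, and $\widetilde Y\sim\nu_2$. Moreover,
\[
\frac d{ds}|D_s|\le-\frac{|D_s|}\kappa+\Big|\nabla\log\frac{d\rho}{d\nu_2}(P_{-s})\Big| .
\]
By \eqref{eq:fisher}, $\|D_0\|_2\le\sqrt{\kappa^3F/k}$. Adding the bound of Step 3 proves the theorem. \qed
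\end{proof}

\subsection{Simulation of one stage}\label{app:impl}

In this subsection we use the centered and dilated coordinates of the stage, and \emph{constants may depend on $\eps$}. Put $\langle x\rangle=(d+|x|^2)^{1/2}$. We charge $d$ for a vector operation or a sample of $\mu$ or $\nu$. We charge $\langle z\rangle^2$ for a posterior sample at the point $z$, so that the cost also controls the size of the queries.

A map $f:\R^d\to\R^d$ has \textbf{exponent} $p$ if $|f(x)|\le C\langle x\rangle$ and the following holds. For every $x$ and $\eta\in(0,1]$, a randomized procedure returns $\hat f$ with $\|\hat f-f(x)\|_2\le\eta\langle x\rangle$, at expected cost at most $C\eta^{-p}\langle x\rangle^2$. Sums of two such maps have exponent $p$.

\begin{lemma}\label{lem:mlmc}
Suppose that $U$ satisfies \eqref{eq:hess} and that $\nabla U$ has exponent $p\in[4,5]$. Then $\nabla\mathcal LU$ has exponent $p+1/(2k+2)$.
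\end{lemma}

\begin{proof}
Fix $y$, and let $(X^*_s)_{s\le0}$ be the stationary solution of
\[
dX^*_s=\big(y-\nabla U(X^*_s)\big)ds+\sqrt2\,dB_s .
\]
Then $\nabla\mathcal LU(y)=\E X^*_0$. By \eqref{eq:hess} and $|\nabla U(0)|\le C\sqrt d$, we have $\|X^*_0\|_2\le C\langle y\rangle$.

Let $f_l(x)$ be an estimate of $\nabla U(x)$ with accuracy $c_12^{-l}$, where $c_1$ is a small constant, and put $f_{-1}=0$. For $j\ge0$ define
\[
\tilde f(x)=\sum_{l=0}^j8^l\,\mathbf 1_l\,\big(f_l(x)-f_{l-1}(x)\big).
\]
Here $\mathbf 1_l$ equals $1$ with probability $8^{-l}$ and $0$ otherwise. All draws are independent, and only the selected terms are computed. The estimate $\tilde f(x)$ has bias at most $c_12^{-j}\langle x\rangle$, variance at most $C2^j\langle x\rangle^2$, and expected cost at most $C2^{(p-3)j}\langle x\rangle^2$.

Run the Euler scheme with a fresh $\tilde f$ in place of $\nabla U$ at each step, with step size $h=c_1^28^{-j}$, and with the Brownian motion $B$. Start it from $0$ at time $-T_j$, where $T_j$ is a sufficiently large constant multiple of $j+1$. Let $x_a$ be the $a$th iterate and $E_a$ its mean square distance from $X^*$ at the same time.

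The exact gradient step contracts by $1-h/\kappa$. Freezing the drift of $X^*$ during one step causes an $L^2$ error of at most $Ch^{3/2}\sqrt d$. The noise in $\tilde f$ is conditionally centered. Young's inequality therefore gives
\[
E_{a+1}\le(1-h/\kappa)E_a+Ch\big(c_1^24^{-j}+h2^j\big)\E\langle x_a\rangle^2+Ch^2d .
\]
Also $\E\langle x_a\rangle^2\le C\langle y\rangle^2+2E_a$. For small $c_1$ we get
\[
E_{a+1}\le\Big(1-\frac h{2\kappa}\Big)E_a+Ch4^{-j}\langle y\rangle^2 .
\]
So $\E\langle x_a\rangle^2\le C\langle y\rangle^2$ throughout. The final iterate $X^{(j)}$ satisfies $\|X^{(j)}-X^*_0\|_2\le C2^{-j}\langle y\rangle$, and its expected cost is at most $C(j+1)2^{pj}\langle y\rangle^2$.

Put $X^{(-1)}=0$. For $0\le j\le J$, average $8^{J-j}$ independent copies of $X^{(j)}-X^{(j-1)}$, using one Brownian motion within each difference. Add these averages. The result estimates $\E X^*_0$ with bias at most $C2^{-J}\langle y\rangle$ and variance at most
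\[
C\sum_{j\le J}4^{-j}8^{j-J}\langle y\rangle^2\le C4^{-J}\langle y\rangle^2 .
\]
Its expected cost is at most $C(J+1)2^{pJ}\langle y\rangle^2$. The factor $J+1$ is absorbed by the increase in the exponent. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:impl}]
The means used for centering, and the posterior means in (F2), can be estimated by sample averages. The variance of one sample is at most $Cd$. Since $\nabla V^\mu_1$ and $\nabla V^\nu_2$ are $1$-Lipschitz, they have exponent $2$, and hence exponent $4$.

Applying Lemma~\ref{lem:mlmc} at most $2k+2$ times shows that $\nabla v_k$, $\nabla\mathcal Lu_k$ and $\nabla\mathcal LU_s$ have exponent $5$, uniformly in $s$. Let $h$ be the reciprocal of an integer. By \eqref{eq:drift}, we can evaluate $b_s(x)$ for $s\le1-h$, as well as $\nabla\log\rho(x)$ and $\nabla V^\nu_2(x)$, with $L^2$ error $\sqrt h\,\langle x\rangle$. The expected cost is $Ch^{-c}\langle x\rangle^2$, with $c$ absolute.

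Let $T=\lceil\kappa\log(1/h)\rceil$. Simulate \eqref{eq:bridge}, and then \eqref{eq:lang} up to time $T$, by the Euler scheme with step $h$ and these drift estimates. Along the exact paths, second moments are at most $Cd$, and each drift changes within one step by at most $C\sqrt{hd}$ in $L^2$. For \eqref{eq:bridge} this follows from $d\,b_s(Y_s)=\nabla b_s(Y_s)\,dB_s$. For \eqref{eq:lang} it follows from stationarity and the Lipschitz bound on the drift.

Condition on the random seeds of the estimates, apply Girsanov's theorem, and average. The relative entropy of the exact path with respect to the simulated path is at most $C(1+T)hd$. The starting point $Y_0$ contains an independent standard Gaussian, so a centering error of size $\sqrt{hd}$ adds only $Chd$. By Pinsker's inequality, the two paths are within total variation $C\sqrt{(1+T)hd}$.

From the path, compute $\widetilde X$ by a Riemann sum. Compute $D_0$ by the Euler scheme for the contracting equation \eqref{eq:ode}, started from $D_{-T}=0$. Then add the estimated means. On the exact path, the total $L^2$ error of these operations is at most $C(\sqrt h+e^{-T/\kappa})\sqrt d\le C\sqrt{hd}$.

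After the independent noises $\sqrt\iota\,G_1$ and $\sqrt\iota\,G_2$ are added, this $L^2$ error becomes a total variation error of at most $C\sqrt{hd/\iota}$. The rest of the stage is exact. It suffices to take $h$ to be a small constant multiple of $(\iota\eta/d)^4$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Constants are absolute again, and $M=1$. Let $(\mu^{(j)},\nu^{(j)},R_j)$ be the state of Algorithm~\ref{alg} after $j$ stages. Let $\gamma$ be the law of its output.

\emph{Marginals.} Given the past and the index $i$, the observation $Z$ has law $(\mu^{(j)})_\tau$. So the conditional mean of $\mu^{(j+1)}$ is $\mu^{(j)}$. Also $\E\mu^{(0)}=\mu$. The same holds for $\nu$, and hence $\gamma\in\Pi(\mu,\nu)$.

\emph{Initialization.} The mean of $\KL(\mu^{(0)}\|\mu)$ is the mutual information between $X\sim\mu$ and $X+\sqrt{R_0}\,G$. It is at most $1/(2R_0)$. By Borell's lemma for log-concave measures, $\int|x|^4d\mu\le C$. Now \cite[Theorem 6.15]{villani}, Cauchy--Schwarz and Pinsker's inequality give
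\[
\E\,W_2^2(\mu^{(0)},\mu)\le2\,\E\int|x|^2\,d|\mu^{(0)}-\mu|\le CR_0^{-1/4}.
\]
The same holds for $\nu$, and $W_2(\mu,\nu)\le2$. For large $C_0$ it follows that
\[
\E\,\Phi(\mu^{(0)},\nu^{(0)},R_0)\le(1+\eps)W_2^2(\mu,\nu)+CR_0^{-1/8}\le(1+\eps)W_2^2(\mu,\nu)+\delta/4 .
\]

\emph{Transport cost.} We have $R_j\le R_0K^{-j}$. By Theorem~\ref{thm:stage}, all the stages together increase $\E\Phi$ by at most $C\theta^{-2}d\iota R_0\le\delta/4$. By (F1), each final measure has variance at most $dR_n\le\delta/8$. Therefore
\[
\iint|x-y|^2d\gamma\le\E\big|m(\mu^{(n)})-m(\nu^{(n)})\big|^2+\delta/4\le(1+\eps)W_2^2(\mu,\nu)+\delta ,
\]
which is \eqref{eq:main}.

\emph{Running time.} In the initialization, replace $\mu_{R_0}$ and $\nu_{R_0}$ by $\mathcal N(0,R_0I)$. By Pinsker's inequality this changes the law by at most $R_0^{-1/2}\le\delta/4$ in total variation. Simulate each stage by Theorem~\ref{thm:impl} with $\eta=\delta/(4n)$. The simulated states can then be coupled to agree with the exact states with probability at least $1-\delta/2$. The expected total cost is at most $C_\eps(d/\delta)^c$.

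Every call is made to one of the two original samplers. Its variance parameter lies between $R_0K^{-2n}$ and $R_0$. For a call to the sampler of $\mu$, the center is a convex combination of earlier observations and at most one point $m(\mu^{(j)})+\sqrt t\,z$, where $\langle z\rangle^2$ was charged to the cost. In the exact scheme, each observation has second moment at most $1+dR_0$, and $\E|m(\mu^{(j)})|^2\le1$. The same bounds hold for $\nu$.

Stop the algorithm, with an arbitrary output, if its cost or a query would exceed the bound $\mathcal T$. For suitable $c$ and $C_\eps$, Markov's inequality shows that this adds at most $\delta/2$ to the total variation error. This proves (a).

\emph{Estimation.} Under $\gamma$, the variance of $|x-y|^2$ is at most $C$, by the fourth moment bounds. Apply (a) with a small constant multiple of $\delta^4$ in place of $\delta$. Average $|x-y|^2$ over $\lceil C\delta^{-3}\rceil$ independent outputs. Since $\gamma$ is an exact coupling, its cost is at least $W_2^2(\mu,\nu)$. Chebyshev's inequality and \eqref{eq:main} now give (b), after enlarging $c$ and $C_\eps$. \qed

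\end{document}
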